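\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\AC}{\mathcal{AC}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\begin{document}
\title{Sharp mixing rates and phase diagrams for the cluster length of regularly varying time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
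Consider a block of $r$ observations from a stationary, regularly varying time series, and a threshold exceeded with probability $w$, where $r\to\infty$ and $rw\to0$. Chen and Kulik (2023) found that the $\gamma$th moment of the cluster length has a phase transition between small blocks ($r^{\gamma+1}w\to0$) and large blocks ($r^{\gamma+1}w\to\infty$). We determine how much of this picture is forced by the basic anticlustering condition together with a given rate of strong mixing.

For every $\gamma>0$ and every rate, we give a necessary and sufficient condition for their large blocks formula to hold for all such series. We also settle their question whether the weighted anticlustering condition is equivalent to the small blocks condition. The former implies the latter for all series with a given rate if and only if the rate is $O(k^{-2\gamma})$. For functions of Markov chains the threshold is $O(k^{-\gamma})$. No strictly positive rate yields the converse implication.

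Finally, for $\gamma\ge1$ and polynomial rates, we characterize the functions of $\rho$ that occur as the growth exponent of the moment when $r\approx w^{-\rho}$. There can be infinitely many transitions. If mixing is slow enough, the first transition can be delayed and discontinuous. All our counterexamples are extremally independent and $\beta$-mixing at the prescribed rate.
\end{abstract}

\tableofcontents

\section{Introduction}
Large values of a dependent sequence tend to arrive in groups, and a standard way to study these groups is to cut the sample into blocks. Early work of this kind includes \cite{Hsing} and \cite{SW}. A general limit theory for functionals of the blocks was built in \cite{DR}. Its version for regularly varying series is presented in \cite{KS}.

Let $X=\{X_j,j\in\Z\}$ be stationary and regularly varying. Take thresholds $u_n$ and block sizes $r_n\to\infty$, put $w_n=\pr(|X_0|>u_n)$, and suppose that $r_nw_n\to0$. The cluster length $\cL$ counts the time points from the first to the last exceedance in a block. We study
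\[
M_n=\frac{\E[\cL^\gamma]}{r_nw_n}\;,\qquad \gamma>0\;.
\]
This is the block cluster measure evaluated at $\cL^\gamma$, and also the mean of the corresponding disjoint blocks pseudo-estimator.

\paragraph{The phase transition.}
Chen and Kulik \cite{CK} proved that $M_n$ converges to a finite cluster index under a weighted anticlustering condition $\cS^{(\gamma)}$. For $\ell$-dependent series this condition is equivalent to $r_n^{\gamma+1}w_n\to0$ (small blocks). For $r_n^{\gamma+1}w_n\to\infty$ (large blocks) they obtained
\begin{equation}\label{eq:law}
M_n\sim c_\gamma\vartheta^2r_n^{\gamma+1}w_n\;,\qquad c_\gamma=\frac1{(\gamma+1)(\gamma+2)}\;,
\end{equation}
where $\vartheta$ is the candidate extremal index; see \cite[Lemma 3.3.5]{CK}. Their assumptions are the basic anticlustering condition $\AC$ and either $\ell$-dependence or
\begin{equation}\label{eq:CKmix}
\sum_{j=1}^{r_n}j^\gamma\beta_j=o(r_n^{\gamma+1}w_n^2)\;.
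\end{equation}
The sum is at least $\beta_1$. Unless the series is i.i.d., \eqref{eq:CKmix} therefore requires $r_n^{\gamma+1}w_n^2\to\infty$, which is impossible for $\gamma\le1$.

We fix a bound $a_k$ on the strong mixing coefficients and ask which conclusions hold for \emph{all} series that obey this bound and $\AC$.

\paragraph{Large blocks.}
Theorem \ref{thm:expansion} gives a necessary and sufficient condition for \eqref{eq:law} in this sense. For example, let $\gamma=1$. If $a_k\asymp k^{-b}$, the condition is $\liminf r_n^2w_n^{(b+2)/(b+1)}>0$. If $a_k$ is geometric, it is $\liminf r_n^2w_n/\log(1/w_n)>0$. Thus \eqref{eq:law} holds far beyond \eqref{eq:CKmix}, but even geometric mixing does not give it for all large blocks.

\paragraph{Anticlustering and small blocks.}
Whether $\cS^{(\gamma)}$ is equivalent to $r_n^{\gamma+1}w_n\to0$ in general is left open in \cite[Remark 2.2]{CK} and again in \cite[Remark 2.2]{CK2}. Both implications are false. By Theorem \ref{thm:equiv}, $\cS^{(\gamma)}$ forces small blocks throughout the class exactly when $a_k=O(k^{-2\gamma})$. For functions of a Markov chain with mixing rate $a_k$, the threshold is $O(k^{-\gamma})$. The converse fails for every strictly positive rate, even if the tail process is trivial.

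\paragraph{Phase diagrams.}
Take $r_n\approx w_n^{-\rho}$ and write $M_n=w_n^{-e(\rho)+o(1)}$. The transition of \cite{CK} corresponds to $e(\rho)=((\gamma+1)\rho-1)_+$. For $\gamma\ge1$, Theorem \ref{thm:profiles} identifies all the functions $e$ that arise under $\AC$ and the mixing rate $O(k^{-b})$. For every $b>0$ some of them have infinitely many jumps. If $b<2\gamma$, one of them vanishes up to $\rho=2/(b+2)$, which lies inside the large blocks region, and then jumps.

\paragraph{Statistical consequences.}
Small blocks and fast mixing do not ensure that the blocks pseudo-estimator has a bounded mean. In the other direction, all the hypotheses of the small blocks central limit theorem \cite[Theorem 4.1.1]{CK} can hold with large blocks; see Remark \ref{rem:stat}.

\paragraph{Related work and methods.}
The closest results are those of \cite{CK,CK2}. In \cite{CK2} large blocks are treated under $\ell$-dependence. A different dependence on $\rho$ was found in \cite{BKW}. It concerns block exceedance probabilities in a model that violates $\AC$, whereas $\AC$ holds in all our examples.

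Our upper bounds decouple the first and the last jump by a Hoeffding-type identity, in the spirit of \cite{Rio}. For Markov chains we condition on the state halfway between two events, much as in the comparison of separation and total variation in \cite{AD}. All counterexamples come from one model with two mechanisms. Large values \emph{repel} each other through a level-dependent version of Mat\'ern's second hard-core thinning \cite{Matern}. They also occasionally produce a delayed copy, which we call an \emph{echo}. The idea that rare clusters can change a moment without changing a limit law goes back at least to \cite{Smith}.

\subsection{Structure of the paper}
Section \ref{sec:prel} collects the definitions. Section \ref{sec:moments} states the results for arbitrary mixing rates, and Section \ref{sec:diagrams} the classification of phase diagrams. Section \ref{sec:proofs1} proves what mixing implies. Section \ref{sec:proofs2} constructs the matching examples.

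\subsection{What is missing?}
We treat powers of the cluster length only, and we prove no new weak convergence theorem. Our conditions are necessary for a conclusion to hold over a whole class; an individual series may behave better. The counterexamples for Section \ref{sec:moments} use subsequences of thresholds. Those for Section \ref{sec:diagrams} do not, but that section is limited to $\gamma\ge1$ and polynomial rates.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
Throughout, $X$ is a stationary $\mathbb R^d$-valued series and $|\cdot|$ is a norm. We write $X^*_{i,j}=\max_{i\le l\le j}|X_l|$ and $w(u)=\pr(|X_0|>u)$. The number $\gamma>0$ is fixed, and $C$ denotes a constant that may change from line to line. Note that $c_\gamma=\int_0^1t^\gamma(1-t)\,dt$.

\subsection{Tail process}
We always assume that $X$ is regularly varying with index $\alpha>0$. Thus $w(su)/w(u)\to s^{-\alpha}$, and given $|X_0|>u$ the finite-dimensional distributions of $X/u$ converge to those of the tail process $Y$; see \cite{BS}. We have $\pr(|Y_j|=1)=0$ for all $j$. Put $\vartheta=\pr(\sup_{j\le-1}|Y_j|\le1)$. The series is \emph{extremally independent} if $Y_j=0$ for $j\ne0$, and then $\vartheta=1$.

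\subsection{Anticlustering conditions}
Condition $\AC(r_n,u_n)$ of \cite{DH} requires that for all $s,t>0$,
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\pr\Big(\max_{\ell\le|j|\le r_n}|X_j|>su_n\;\Big|\;|X_0|>tu_n\Big)=0\;.
\]
It implies $\vartheta>0$; see \cite[Proposition 4.2]{BS} and \cite[Chapter 6]{KS}. Condition $\cS^{(\gamma)}(r_n,u_n)$ of \cite{CK} requires that for all $s,t>0$,
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\frac1{w(u_n)}\sum_{j=\ell}^{r_n}j^\gamma\,\pr(|X_0|>su_n,|X_j|>tu_n)=0\;.
\]
Clearly $\cS^{(\gamma)}$ implies $\cS^{(0)}$, which implies $\AC$.

\subsection{Dependence assumptions}
For a stationary sequence $\xi$, let $\alpha_k(\xi)$ be the supremum of $|\pr(E\cap F)-\pr(E)\pr(F)|$ over $E\in\sigma(\xi_j,j\le0)$ and $F\in\sigma(\xi_j,j\ge k)$. Let $\beta_k(\xi)$ be the total variation distance between the joint law of $(\xi_j)_{j\le0}$ and $(\xi_j)_{j\ge k}$ and the product of their laws. Then $\alpha_k\le\beta_k$.

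A \emph{rate} is a non-increasing sequence $a=(a_k)_{k\ge1}$ with limit zero. We use two classes of regularly varying series:
\begin{itemize}
\item $X\in\cC_2(a)$ if $\alpha_k(X)\le a_k$ for all $k$;
\item $X\in\cC_1(a)$ if $X_j=\varphi(\xi_j)$, where $\varphi$ is measurable and $\xi$ is a stationary Markov chain with $\alpha_k(\xi)\le a_k$ for all $k$.
\end{itemize}
Thus $\cC_1(a)\subseteq\cC_2(a)$. The index $q\in\{1,2\}$ of the class will appear as an exponent in the results.

\subsection{Notation for blocks}
Let $t_{\min}$ and $t_{\max}$ be the first and the last $j\in\{1,\dots,r\}$ with $|X_j|>u$. If there is none, set $t_{\min}=+\infty$ and $t_{\max}=-\infty$. Define
\[
\cL=\cL_{r,u}=(t_{\max}-t_{\min}+1)_+\;,\qquad M(r,u)=\frac{\E[\cL_{r,u}^\gamma]}{rw(u)}\;.
\]
Summing over the possible values of $(t_{\min},t_{\max})$ gives
\begin{equation}\label{eq:pairs}
M(r,u)\le1+\frac1{w(u)}\sum_{j=1}^{r-1}\Big(1-\frac jr\Big)(j+1)^\gamma\,\pr(|X_0|>u,|X_j|>u)\;.
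\end{equation}

A \emph{design} is a sequence $(r_n,w_n)$ with integers $r_n\to\infty$, $w_n>0$ and $r_nw_n\to0$. It has \emph{small} or \emph{large blocks} if $r_n^{\gamma+1}w_n$ tends to $0$ or to $\infty$, respectively. A series is \emph{admissible} for the design if there are thresholds with $w(u_n)=w_n$ for large $n$ for which $\AC(r_n,u_n)$ holds. We then write $M_n=M(r_n,u_n)$. The further conditions $nw_n\to\infty$ and $r_n/n\to0$ of \cite{CK} play no role for moments. They can always be arranged by repeating terms of the design.

\section{Moments of the cluster length under a given mixing rate}\label{sec:moments}
In this section $\gamma>0$, $q\in\{1,2\}$ and the rate $a$ are arbitrary.

\subsection{Summary of the results}\label{sec:summary}
\begin{itemize}
\item Section \ref{sec:large} gives the exact range of \eqref{eq:law}, which is the same for both classes. It also gives the exact range of the lower bound in \eqref{eq:law}, which depends on the class.
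\item Section \ref{sec:small} compares $\cS^{(\gamma)}$ with the small blocks condition.
\item Every example constructed for Sections \ref{sec:moments} and \ref{sec:diagrams} is non-negative and extremally independent, and satisfies $\cS^{(0)}$ for every design. It obeys its mixing bound with $\beta_k$ in place of $\alpha_k$. Adding any of these assumptions would therefore leave the theorems unchanged.
\end{itemize}

\subsection{Large blocks scenario}\label{sec:large}
For integers $1\le\ell\le r$ put
\[
B(\ell,r)=\ell^{\gamma-1}a_\ell+\sum_{k=\ell+1}^r\big(k^{\gamma-1}-(k-1)^{\gamma-1}\big)_+\,a_k\;,
\]
and put $B(\ell,r)=0$ for $\ell>r$. The sum vanishes if $\gamma\le1$. If $\gamma>1$, summation by parts gives
\begin{equation}\label{eq:Babel}
B(\ell,r)=\sum_{j=\ell}^{r-1}j^{\gamma-1}(a_j-a_{j+1})+r^{\gamma-1}a_r\;.
\end{equation}
In both cases $B(\ell,r)$ is non-increasing in $\ell$.

\begin{theorem}\label{thm:expansion}
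Fix a design and a sequence $v_n\to\infty$ with $r_n^{\gamma+1}w_n=O(v_n)$. The expansion
\begin{equation}\label{eq:expansion}
M_n=c_\gamma\vartheta^2r_n^{\gamma+1}w_n+o(v_n)
\end{equation}
holds for every admissible $X\in\cC_q(a)$ if and only if
\begin{equation}\label{eq:criterion}
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\frac{B(\lceil\lambda v_n^{1/\gamma}\rceil,r_n)}{v_nw_n}=0\;.
\end{equation}
\end{theorem}

For large blocks and $v_n=r_n^{\gamma+1}w_n$, the expansion is \eqref{eq:law}. Since $B(1,r)\le\sum_{k\le r}k^\gamma a_k$, condition \eqref{eq:CKmix} implies \eqref{eq:criterion} with $a_k=\beta_k$. So does $\ell$-dependence. For the usual rates the criterion is explicit.

\begin{corollary}\label{cor:rates}
Fix a large blocks design and $b>0$. For the rates below, \eqref{eq:law} holds for every admissible $X\in\cC_q(a)$ if and only if the stated condition is satisfied.
\[
\begin{array}{ll}
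a_k\asymp k^{-b},\ \gamma<b+1: & \liminf_n r_n^{\gamma+1}w_n^{1+\gamma/(b+1)}>0\;;\\[3pt]
a_k\asymp k^{-b},\ \gamma=b+1: & r_n^{b+2}w_n^2/|\log(r_nw_n)|\to\infty\;;\\[3pt]
a_k\asymp k^{-b},\ \gamma>b+1: & r_n^{b+2}w_n^2\to\infty\;;\\[3pt]
a_k\asymp \exp(-bk): & \liminf_n r_n^{\gamma+1}w_n/|\log w_n|^{\gamma}>0\;.
\end{array}
\]
\end{corollary}

The lower bound in \eqref{eq:law} depends only on lags comparable to the block size.

\begin{theorem}\label{thm:lower}
Fix a large blocks design. The bound
\[
\liminf_{n\to\infty}\frac{M_n}{r_n^{\gamma+1}w_n}\ge c_\gamma\vartheta^2
\]
holds for every admissible $X\in\cC_q(a)$ if and only if
\begin{equation}\label{eq:criterion2}
a_{\lceil\epsilon r_n\rceil}=o\big((r_nw_n)^q\big)\quad\text{for every }\epsilon>0\;.
\end{equation}
The ``if'' part is valid for every design.
\end{theorem}

\subsection{Small blocks scenario}\label{sec:small}
\begin{theorem}\label{thm:equiv}
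\begin{itemize}
\item[{\rm(i)}] The implication
\[
\cS^{(\gamma)}(r_n,u_n)\ \Longrightarrow\ r_n^{\gamma+1}w_n\to0
\]
holds for every design and every admissible $X\in\cC_q(a)$ if and only if $a_k=O(k^{-q\gamma})$. Otherwise there are a large blocks design and an admissible $X\in\cC_q(a)$ such that $\cS^{(\gamma')}(r_n,u_n)$ holds for all $\gamma'\ge0$, and $M_n=1$ for large $n$.
\item[{\rm(ii)}] Suppose that $a_k>0$ for all $k$. For every small blocks design there is an admissible, extremally independent $X\in\cC_1(a)$ such that $\limsup_nM_n=\infty$ and $\cS^{(\gamma)}(r_n,u_n)$ fails.
\end{itemize}
\end{theorem}

\section{Phase diagrams}\label{sec:diagrams}
\subsection{Classification}
\begin{definition}
Let $e:(0,1)\to\mathbb R$ be left-continuous. We say that $X$ has \emph{phase diagram} $e$ if $\AC(\lceil w(u_n)^{-\rho}\rceil,u_n)$ holds for all $\rho\in(0,1)$ and all $u_n\to\infty$, and if
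\begin{equation}\label{eq:profile}
\lim_{u\to\infty}\frac{\log M(\lceil w(u)^{-\rho}\rceil,u)}{\log(1/w(u))}=e(\rho)
\end{equation}
for all $\rho\in(0,1)$ outside a countable set.
\end{definition}

For $b>0$ define
\[
e_0(\rho)=(\gamma+1)\rho-1\;,\qquad e_1(\rho)=1+(\gamma-1-b)\rho\;,\qquad \rho_q=\frac q{b+q}\;.
\]
The line $e_0$ describes two independent clusters in one block. The line $e_1$ bounds the contribution of dependence at lag $w^{-\rho}$. They cross at $\rho_2$. We call $\tau\in(0,1)$ a \emph{point of increase} of $e$ if $e(\sigma)<e(\rho)$ whenever $\sigma<\tau<\rho$.

\begin{theorem}\label{thm:profiles}
Let $\gamma\ge1$, $b>0$ and $q\in\{1,2\}$. A left-continuous function $e$ is the phase diagram of a series in $\cC_q(a)$, for some rate $a_k=O(k^{-b})$, if and only if the following conditions hold.
\begin{itemize}
\item[{\rm(P1)}] $0\le e(\rho)\le\gamma\rho$, and both $e(\rho)$ and $(e(\rho)-1)/\rho$ are non-decreasing.
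\item[{\rm(P2)}] $e(\rho)\ge e_0(\rho)$ for $\rho>\rho_q$.
\item[{\rm(P3)}] $e(\tau+)\le\max\{e_0(\tau),e_1(\tau)\}$ at every point of increase $\tau$.
\end{itemize}
\end{theorem}

\subsection{Examples}
We keep the assumptions of Theorem \ref{thm:profiles}.

\begin{example}[A delayed transition]
The smallest phase diagram is $e(\rho)=e_0(\rho)_+\ind{\rho>\rho_q}$. If $b\ge q\gamma$, this is the diagram of \cite{CK}. If $b<q\gamma$, then $\rho_q>1/(\gamma+1)$, and $e$ jumps from $0$ to $(q\gamma-b)/(b+q)$ at $\rho_q$.
\end{example}

\begin{example}[Infinitely many transitions]
Let $g$ be any non-decreasing, left-continuous function on $(0,\rho_1]$ with $0\le g(\rho)\le\min\{\gamma\rho,1\}$. Then
\[
e(\rho)=\max\{g(\rho\wedge\rho_1),e_0(\rho)\}
\]
is a phase diagram. Indeed, (P1) and (P2) are immediate. Condition (P3) holds because $\gamma\tau\le e_1(\tau)$ for $\tau\le\rho_1$, while $e=e_0$ at any later point of increase. The function $g$ may have infinitely many jumps, or be a singular continuous staircase, however large $b$ is.
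\end{example}

\section{Proofs I - consequences of mixing}\label{sec:proofs1}
We often omit the index $n$ and write $w$ for $w(u)$.

\subsection{First and last jump decompositions}
The next lemma is known; see \cite[Section 5.1]{CK}. We recall its short proof. Put $\pi_i=\pr(t_{\min}=i)$ for $1\le i\le r$.

\begin{lemma}\label{lem:jumps}
We have $\pr(t_{\max}=r+1-i)=\pi_i\le w$. If $X$ is admissible for a design, then $\pi_{\lceil sr\rceil}/w\to\vartheta$ for each $s\in(0,1]$. Moreover, $\pr(\cL\ge1)\sim\vartheta rw$ and
\[
\lim_{h\to\infty}\limsup_{n\to\infty}\frac{\pr(\cL>h)}{rw}=0\;.
\]
\end{lemma}
\begin{proof}
By stationarity, both probabilities in the first claim equal $\pr(X^*_{1,i}>u)-\pr(X^*_{1,i-1}>u)$, and
\[
\pi_i/w=\pr(X^*_{1-i,-1}\le u\mid|X_0|>u)\;.
\]
For fixed $h$, the ratio $\pi_h/w$ tends to $\pr(Y^*_{1-h,-1}\le1)$, which decreases to $\vartheta$ as $h\to\infty$. For $h\le i\le r$ we have $|\pi_i-\pi_h|/w\le\pr(X^*_{-r,-h}>u\mid|X_0|>u)$. Hence $\AC$ gives the limit of $\pi_{\lceil sr\rceil}/w$. Bounded convergence gives $\sum_i\pi_i\sim\vartheta rw$. The last claim follows from $\AC$ and $\pr(\cL>h)\le r\,\pr(|X_0|>u,X^*_{h,r}>u)$.
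\end{proof}

\subsection{Two mixing inequalities}
Let $t^\dag_{\max}$ be a copy of $t_{\max}$ independent of $X$, and put $\cL_\dag=(t^\dag_{\max}-t_{\min}+1)_+$. Then $\cL_\dag\le r$ and $\pr(\cL_\dag\ge1)\le(rw)^2$.

\begin{lemma}\label{lem:decouple}
If $X\in\cC_2(a)$, then for all integers $r,\ell\ge1$ and all $u>0$,
\[
\big|\E(\cL^\gamma-\ell^\gamma)_+-\E(\cL_\dag^\gamma-\ell^\gamma)_+\big|\le CrB(\ell,r)\;,
\]
where $C$ depends on $\gamma$ only.
\end{lemma}
\begin{proof}
We may assume that $\ell<r$. For $1\le k<r$,
\[
(\cL-k)_+=\sum_{s=1}^{r-k}\ind{t_{\min}\le s}\ind{t_{\max}\ge s+k}\;.
\]
The same identity holds for $\cL_\dag$ with $t_{\max}^\dag$. The two events depend on $X_1,\dots,X_s$ and on $X_{s+k},\dots,X_r$, respectively. Therefore
\begin{equation}\label{eq:stoploss}
|\E(\cL-k)_+-\E(\cL_\dag-k)_+|\le ra_k\;.
\end{equation}
For integers $0\le x\le r$ we have $(x^\gamma-\ell^\gamma)_+=\sum_{k=\ell}^{r-1}g_k(x-k)_+$, where
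\[
g_\ell=(\ell+1)^\gamma-\ell^\gamma\le C\ell^{\gamma-1}\;,\qquad g_k=(k+1)^\gamma-2k^\gamma+(k-1)^\gamma\quad(k>\ell)\;.
\]
If $\gamma\le1$, then $g_k\le0$ for $k>\ell$, and $\sum_{k>\ell}|g_k|\le g_\ell$ by telescoping. If $\gamma>1$, then $0\le g_k\le Ck^{\gamma-2}\le C(k^{\gamma-1}-(k-1)^{\gamma-1})$ for $k>\ell$. In both cases $\sum_k|g_k|a_k\le CB(\ell,r)$. Now apply \eqref{eq:stoploss}.
\end{proof}

The second inequality is the source of the difference between the two classes.

\begin{lemma}\label{lem:far}
Let $X\in\cC_q(a)$. Let $E\in\sigma(X_j,j\le0)$ and $F\in\sigma(X_j,j\ge2k)$ have probabilities $p,p'>0$. Then
\[
\pr(E\cap F)\ge pp'-(p+p')^{2-q}a_k\;.
\]
\end{lemma}
\begin{proof}
For $q=2$ this follows from the definition of the class. For $q=1$ put $f=\pr(E\mid\xi_k)$ and $f'=\pr(F\mid\xi_k)$. The Markov property gives $\pr(E\cap F)=\E[ff']$. Since $\{f<p\}\in\sigma(\xi_k)$,
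\[
\E(p-f)_+=\pr(E)\pr(f<p)-\pr(E\cap\{f<p\})\le a_k\;.
\]
Likewise $\E(p'-f')_+\le a_k$. Take expectations in
\[
ff'\ge(f\wedge p)(f'\wedge p')\ge pp'-p'(p-f)_+-p(p'-f')_+\;.\qedhere
\]
\end{proof}

\subsection{Sufficiency of the mixing conditions}
\begin{proof}[Proof of Theorem \ref{thm:expansion}, ``if'' part]
By Lemma \ref{lem:jumps} and bounded convergence,
\[
\frac{\E[\cL_\dag^\gamma]}{r^{\gamma+2}w^2}=\frac1{r^{\gamma+2}w^2}\sum_{i,j=1}^r\pi_i\pi_j(r+2-i-j)_+^\gamma\to\vartheta^2\int_0^1\!\!\int_0^1(1-s-t)_+^\gamma\,ds\,dt=c_\gamma\vartheta^2\;.
\]
Write $x^\gamma=(x\wedge\ell)^\gamma+(x^\gamma-\ell^\gamma)_+$ with $\ell=\lceil\lambda v_n^{1/\gamma}\rceil$. For every $h\ge1$, Lemma \ref{lem:decouple} yields
\[
\frac{|\E[\cL^\gamma]-\E[\cL_\dag^\gamma]|}{rwv_n}\le\frac{h^\gamma}{v_n}+\frac{\ell^\gamma}{v_n}\Big\{\frac{\pr(\cL>h)}{rw}+rw\Big\}+C\,\frac{B(\ell,r)}{v_nw}\;.
\]
Here $\ell^\gamma/v_n\to\lambda^\gamma$. Let $n\to\infty$, then $h\to\infty$, and finally $\lambda\to\infty$. Lemma \ref{lem:jumps} and \eqref{eq:criterion} show that the left-hand side tends to zero. As $r^{\gamma+1}w=O(v_n)$, we obtain \eqref{eq:expansion}.
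\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, ``if'' part]
Fix $K\ge3$ and put $I_i=((i-1)r/K,ir/K]$ for $1\le i\le K$. Let $E_i=\{t_{\min}\in I_i\}$ and $F_j=\{t_{\max}\in I_j\}$. By Lemma \ref{lem:jumps}, each has probability $(1+o(1))\vartheta rw/K$.

The event $E_i$ depends on times up to $ir/K$, and $F_j$ on times after $(j-1)r/K$. For $j\ge i+2$, Lemma \ref{lem:far} with $k=\lceil r/(3K)\rceil$ and \eqref{eq:criterion2} therefore give
\[
\pr(E_i\cap F_j)\ge(1+o(1))(\vartheta rw/K)^2\;.
\]
These intersections are disjoint, and $\cL\ge(j-i-1)r/K$ on $E_i\cap F_j$. Hence
\[
\liminf_{n\to\infty}\frac{M_n}{r^{\gamma+1}w}\ge\frac{\vartheta^2}{K^2}\sum_{j\ge i+2}\Big(\frac{j-i-1}K\Big)^\gamma\;.
\]
The right-hand side tends to $c_\gamma\vartheta^2$ as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}(i), ``if'' part]
Suppose that $\cS^{(\gamma)}$ holds and that $r_n^{\gamma+1}w_n\ge c>0$ along a subsequence, to which we restrict ourselves. Put $k=\lfloor\frac13(c/w_n)^{1/(\gamma+1)}\rfloor$. Then $k\to\infty$, $3k\le r_n$ and $k^{\gamma+1}w_n\to c':=3^{-\gamma-1}c$.

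Fix $s>0$ and consider $E=\{X^*_{1,k}>su_n\}$ and $F=\{X^*_{2k+1,3k}>su_n\}$. Condition $\AC(k,su_n)$ holds. By Lemma \ref{lem:jumps} the common probability of these events is $p\sim c'\vartheta s^{-\alpha}k^{-\gamma}$. Lemma \ref{lem:far} gives
\[
\pr(E\cap F)\ge p^2\big(1-2p^{-q}a_{\lfloor k/2\rfloor}\big)\;.
\]
Since $a_k=O(k^{-q\gamma})$, we have $\limsup p^{-q}a_{\lfloor k/2\rfloor}\le Cs^{q\alpha}$, with $C$ independent of $s$. For small $s$ it follows that $\liminf k^{2\gamma}\pr(E\cap F)>0$. On the other hand, $\cS^{(\gamma)}$ implies
\[
\pr(E\cap F)\le k\sum_{j=k}^{3k}\pr(|X_0|>su_n,|X_j|>su_n)=o(k^{1-\gamma}w_n)=o(k^{-2\gamma})\;,
\]
a contradiction.
\end{proof}

\subsection{Restrictions on phase diagrams}
\begin{proof}[Proof of Theorem \ref{thm:profiles}, necessity]
Let $\sigma<\rho$ be points at which \eqref{eq:profile} holds. By left-continuity it suffices to verify (P1) and (P2) at such points. Put $r=\lceil w^{-\rho}\rceil$ and $s=\lceil w^{-\sigma}\rceil$.

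\emph{Condition (P1).} Lemma \ref{lem:jumps} gives $\vartheta+o(1)\le M(r,u)\le r^\gamma$, so $0\le e(\rho)\le\gamma\rho$. The cluster length of a block is at least the sum of the cluster lengths of disjoint sub-blocks. Since $\gamma\ge1$, we get $\E[\cL_{r,u}^\gamma]\ge\lfloor r/s\rfloor\E[\cL_{s,u}^\gamma]$. Thus $M(r,u)\ge M(s,u)/2$ and $e(\rho)\ge e(\sigma)$.

Next, by regular variation choose $u'=u'(u)$ with $w(u')\sim2w(u)^{\rho/\sigma}$. Then $r'=\lceil w(u')^{-\sigma}\rceil\sim2^{-\sigma}r$. Eventually $u'>u$ and $r'\le r$, so
\[
r^{1+(e(\sigma)-1)/\sigma+o(1)}=\E[\cL_{r',u'}^\gamma]\le\E[\cL_{r,u}^\gamma]=r^{1+(e(\rho)-1)/\rho+o(1)}\;.
\]
This proves the second monotonicity.

\emph{Condition (P2).} If $\rho>\rho_q$, then $r^{-b}=o((rw)^q)$. Apply the ``if'' part of Theorem \ref{thm:lower}.

\emph{Condition (P3).} Put $\ell=\lfloor s/4\rfloor$. If $1\le\cL_{r,u}\le2\ell$, all exceedances of the block lie in one of the windows $\{2\ell j+1,\dots,2\ell j+s\}$, $0\le j<r/(2\ell)$. The cluster length of that window is at least $\cL_{r,u}$. Hence
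\[
\E[\cL_{r,u}^\gamma;\cL_{r,u}\le2\ell]\le C(r/s)\,\E[\cL_{s,u}^\gamma]\;.
\]
For $x>2\ell$ we have $x^\gamma\le C(x^\gamma-\ell^\gamma)$. Lemma \ref{lem:decouple} and the bound $\E[\cL_\dag^\gamma]\le r^{\gamma+2}w^2$ then give
\[
M(r,u)\le C\big\{M(s,u)+r^{\gamma+1}w+B(\ell,r)/w\big\}\;.
\]
Since $B(\ell,r)\le C(\ell^{\gamma-1-b}+r^{\gamma-1-b})\log r$, we conclude that
\[
e(\rho)\le\max\{e(\sigma),e_0(\rho),e_1(\sigma),e_1(\rho)\}\;.
\]
If $\sigma<\tau<\rho$ for a point of increase $\tau$, the term $e(\sigma)$ can be dropped. Letting $\sigma\uparrow\tau$ and $\rho\downarrow\tau$ proves (P3).
\end{proof}

\section{Proofs II - the examples}\label{sec:proofs2}
\subsection{A model with repulsion and echoes}
Let $(U,D)$ be a random pair, with $U$ uniform on $(0,1)$ and $D\in\mathbb N_0=\{0,1,\dots\}$. Let $R:(0,1)\to\mathbb N_0$ be non-increasing. Assume that
\begin{equation}\label{eq:H}
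\lim_{y\downarrow0}\pr(D\ge1\mid U<y)=0\;,\qquad \E[D]+\E[R(U)]<\infty\;.
\end{equation}
Let $\Pi$ be a Poisson process on $\Z\times(0,1)\times\mathbb N_0$. Its intensity $\Lambda$ is the product of the counting measure and the law of $(U,D)$.

A point $z=(i,x,h)$ of $\Pi$ is a \emph{source} with \emph{position} $i$ and \emph{label} $x$. It \emph{occupies} the sites $i$ and $i+h$, which coincide if $h=0$. When $h\ge1$, the second site carries the echo. The source is \emph{blocked} at one of its sites $t$ if a source with a smaller label occupies a site $t'$ with $1\le|t-t'|\le R(x)$. It does not matter whether that other source is itself blocked. Define
\[
X_t=\max\{1/x:\ \text{a source with label $x$ occupies $t$ and is not blocked at $t$}\}\;,
\]
with $\max\emptyset=0$. Finally, put
\[
\Delta(t)=\E[D;D\ge t]\;,\qquad\Psi(t)=\E[R(U);R(U)\ge t]\;.
\]

We use the Mecke formula \cite[Theorem 4.1]{LP}: for measurable $F\ge0$,
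\[
\E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\E[F(z,\Pi)]\,\Lambda(dz)\;.
\]
In particular, the mean number of ordered pairs of distinct sources in $A\times A'$ is $\Lambda(A)\Lambda(A')$.

\begin{proposition}[Extremal behaviour]\label{prop:model}
The series $X$ is stationary, regularly varying and extremally independent, with $w(u)\sim1/u$. For every design it is admissible and satisfies $\cS^{(0)}$. If $D\equiv0$, then almost surely distinct exceedances of $u>1$ are more than $R(1/u)$ apart.

Let $r,u\to\infty$ with $r/u\to0$. Put $y=1/u$ and
\[
V=y^{-1}\,\E\big[(1-D/r)_+(D+1)^\gamma;\ U<y,\ D\ge1\big]\;.
\]
Then
\begin{equation}\label{eq:twosided}
(1+o(1))V\le M(r,u)\le1+(1+o(1))\Big\{V+y\sum_{R(y)<j<r}\Big(1-\frac jr\Big)(j+1)^\gamma\Big\}\;.
\end{equation}
If $R\equiv0$, then also
\begin{equation}\label{eq:additive}
M(r,u)\ge(1+o(1))\{V+c_\gamma r^{\gamma+1}y\}\;.
\end{equation}
\end{proposition}
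\begin{proof}
The mean number of sources with label below $y$ that occupy a given site is
\[
\bar y=y+\pr(U<y,D\ge1)\le2y\;,
\]
and $\bar y\sim y$ by \eqref{eq:H}. A source with label $x\le y$ added to $\Pi$ is thus blocked at a given site with probability at most $\eta(y):=\sup_{x'\le y}4x'R(x')$. Since $xR(x)\le\E[R(U);U<x]$, we have $\eta(y)\to0$.

Consider the event that exactly one source has position $0$ and label below $y$, and that it is not blocked at $0$. The Mecke formula applied to this event gives the first inequality in
\[
y(1-y-\eta(y))\le w(u)\le\bar y\;.
\]
So $w(u)\sim y$. Labels have a continuous law, so $w$ is continuous on $(0,\infty)$ and takes all small positive values.

Suppose that $X_0>u$ and $X_j>u$, where $j\ge1$. Either one source produces both values, or two distinct sources do. In the second case $j>R(y)$, since otherwise the source with the larger label would be blocked. Therefore
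\begin{equation}\label{eq:pairmodel}
\pr(X_0>u,X_j>u)\le\pr(U<y,D=j)+\bar y^2\ind{j>R(y)}\;.
\end{equation}
The sum of these bounds over $1\le j\le r$ is $o(y)$ whenever $ry\to0$. This gives the tail process $Y_j=0$, $j\ne0$. Applied at the threshold $\min(s,t)u_n$, it gives $\cS^{(0)}$ and hence admissibility. The claim for $D\equiv0$ also follows from \eqref{eq:pairmodel}. Combining \eqref{eq:pairmodel} with \eqref{eq:pairs} gives the upper bound in \eqref{eq:twosided}.

Let $N$ count the sources with position in $[1,r]$ and label below $y$. Suppose that $N=1$, and that this source $(i,x,h)$ satisfies $i<i+h\le r$ and is blocked at neither site. Then $\cL\ge h+1$. By the Mecke formula,
\[
\E[\cL^\gamma;N=1]\ge ryV\,(1-ry-2\eta(y))\;.
\]
This proves the lower bound in \eqref{eq:twosided}. If $R\equiv0$, nothing is blocked, and
\[
\E[\cL^\gamma;N=2]\ge \exp(-ry)\,y^2\sum_{j=1}^{r-1}(r-j)j^\gamma\sim c_\gamma r^{\gamma+2}y^2\;.
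\]
Adding the last two displays gives \eqref{eq:additive}.
\end{proof}

\begin{proposition}[Mixing]\label{prop:mixing}
We have $X_t=\varphi(\xi_t)$ for a stationary Markov chain $\xi$. With $T=D+2R(U)$, for all $k\ge1$,
\begin{align}
\beta_k(\xi)&\le2\,\E[T;T\ge k]\le6\Delta(k/4)+6\Psi(k/4)\;,\label{eq:beta1}\\
\beta_k(X)&\le3\Delta(k/4)+24\Psi(k/4)^2\;.\label{eq:beta2}
\end{align}
\end{proposition}
\begin{proof}
\emph{The chain.} Attach to $z=(i,x,h)$ the interval $I(z)=[i-R(x),i+h+R(x)]$, and put
\[
\xi_t=\{(i-t,x,h):\ z=(i,x,h)\in\Pi,\ t\in I(z)\}\;.
\]
This is a stationary sequence of configurations with finite mean size $1+\E[T]$. The interval of a source that occupies $t$ contains $t$. So does the interval of any source that blocks it at $t$, because $R$ is non-increasing. Hence $X_t$ is a function of $\xi_t$.

Split the sources into those whose interval lies to the left of $t$, contains $t$, or lies to the right of $t$. These three processes are independent, and the middle one is $\xi_t$ up to a shift. The past $(\xi_s)_{s\le t}$ depends on the first two only, and the future $(\xi_s)_{s\ge t}$ on the last two. Thus $\xi$ is a Markov chain.

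\emph{Proof of \eqref{eq:beta1}.} Replace the sources whose interval starts at or before $0$ by an independent copy. This produces a copy of $(\xi_t)_{t\ge k}$ that is independent of $(\xi_t)_{t\le0}$. It agrees with the original unless an old or a new source has an interval containing $[0,k]$. The mean number of such sources is
\[
2\,\E(T-k+1)_+\le2\,\E[T;T\ge k]\;.
\]
The coupling inequality gives the first bound. The second follows from $T\le3\max\{D,R(U)\}$.

\emph{Proof of \eqref{eq:beta2}.} Call a source \emph{left} if its position is at most $k/2$, and \emph{right} otherwise. Build $X^-$ from the left sources alone and $X^+$ from the right sources alone. These two series are independent. Let $\delta$ be the probability that $X_t\ne X_t^-$ for some $t\le0$ or $X_t\ne X_t^+$ for some $t\ge k$. Comparing the joint laws, and then each of the two marginal laws, gives $\beta_k(X)\le3\delta$.

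The probability that a left source occupies a site beyond $3k/4$ is at most $\Delta(k/4)$. Indeed, this needs $h>k/4$, and for each $h$ there are at most $h$ possible positions. Outside this event, a discrepancy can arise in only two ways:
\begin{itemize}
\item a source at a site $t\le0$ is blocked by a right source from a site $t'>k/2$;
\item a source at a site $t\ge k$ is blocked by a left source from a site $t'\le3k/4$.
\end{itemize}
In both cases $j=|t-t'|\ge k/4$, and $R$ is at least $j$ at both labels. For each $j$ there are at most $2j$ possible pairs $(t,t')$ in total. Put $\psi(j)=\pr(R(U)\ge j)$. The mean number of sources with $R(x)\ge j$ that occupy a given site is at most $2\psi(j)$. Hence
\[
\delta\le\Delta(k/4)+8\sum_{j\ge k/4}j\psi(j)^2\le\Delta(k/4)+8\Psi(k/4)^2\;.
\]
In the last step we used $j\psi(j)\le\Psi(k/4)$ for $j\ge k/4$, and $\sum_{j\ge k/4}\psi(j)\le\Psi(k/4)$.
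\end{proof}

\subsection{Examples with echoes}
\begin{proof}[Proof of Theorem \ref{thm:expansion}, ``only if'' part]
Suppose that the limit in \eqref{eq:criterion} exceeds some $\delta\in(0,1]$. Then all $a_k$ are positive. Since $B$ is monotone in $\ell$, we can choose inductively a subsequence, re-indexed by $m$, with the following properties. With $\ell_m=\lceil mv_m^{1/\gamma}\rceil$,
\[
B_m:=B(\ell_m,r_m)\ge\delta v_mw_m\;,\quad\ell_m\ge2\;,\quad w_{m+1}\le \frac{w_m}2<\frac12\;,\quad a_{\ell_{m+1}}\le \frac{a_{r_m}}2\;.
\]
In particular $\ell_m\le r_m$.

Define weights $\omega_m(j)$ for $\ell_m\le j\le r_m$. If $\gamma\le1$, let $\omega_m(\ell_m)=a_{\ell_m}$ and let the other weights be zero. If $\gamma>1$, let $\omega_m(j)=a_j-a_{j+1}$ for $j<r_m$, and $\omega_m(r_m)=a_{r_m}$. In view of \eqref{eq:Babel}, in both cases
\[
\sum_jj^{\gamma-1}\omega_m(j)=B_m\;,\qquad\sum_{j\ge k}\omega_m(j)\le a_{k\vee\ell_m}\ind{k\le r_m}\;.
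\]
Put
\[
\mu_m(j)=\frac{\delta v_mw_m}{4B_m}\,\frac{\omega_m(j)}j\;.
\]
Then $j\mu_m(j)\le\omega_m(j)/4$ and
\[
\sum_jj^\gamma\mu_m(j)=\frac{\delta v_mw_m}4\;,\qquad\sum_j\mu_m(j)\le\frac{\delta v_mw_m}{4\ell_m^\gamma}\le\frac{w_m}{4m^\gamma}\;.
\]

Take $R\equiv0$. The intervals $J_m=[w_m/4,w_m/2)$ are disjoint. Given $U=x\in J_m$, select $j$ with probability $4\mu_m(j)/w_m$ and set $D=\lfloor j/2\rfloor$. In all other cases set $D=0$. Then $\pr(D\ge1\mid U=x)\le m^{-\gamma}$ on $J_m$. Moreover,
\[
2\,\E[D;D\ge k]\le\sum_m\sum_{j\ge k}j\mu_m(j)\le\frac14\sum_{m:\,r_m\ge k}a_{k\vee\ell_m}\le a_k\;,
\]
because the successive terms of the last sum are at most $a_k,a_k/2,a_k/4,\dots$. Thus \eqref{eq:H} holds, and \eqref{eq:beta1} gives $\beta_k(\xi)\le a_k$. So $X\in\cC_1(a)$.

Since $y=1/u_m\sim w_m$, we have $J_m\subset(0,y)$ for large $m$. When $j$ is selected on $J_m$, we have $1\le D\le r_m/2$ and $D+1\ge j/2$. Hence
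\[
V\ge2^{-\gamma-1}y^{-1}\sum_jj^\gamma\mu_m(j)\sim2^{-\gamma-3}\delta v_m\;.
\]
As $\vartheta=1$ and $r_m^{\gamma+1}w_m=O(v_m)$, the bound \eqref{eq:additive} shows that \eqref{eq:expansion} fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Take $v_n=r^{\gamma+1}w$ and $s=v_n^{1/\gamma}$. Then $s\to\infty$ and $s/r=(rw)^{1/\gamma}\to0$. For fixed $\lambda$ and large $n$, the ratio in \eqref{eq:criterion} is comparable, in the four cases, to
\[
\frac{\lambda^{\gamma-1-b}}{s^{b+1}w}\;,\qquad\frac{|\log(rw)|}{r^{b+2}w^2}\;,\qquad\frac1{r^{b+2}w^2}\;,\qquad\frac{\lambda^{\gamma-1}\exp(-b\lambda s)}{sw}\;,
\]
with constants independent of $\lambda$. In the first case \eqref{eq:criterion} means that $\liminf s^{b+1}w>0$. In the last case it means that $\liminf s/|\log w|>0$. The other two cases are immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}(ii)]
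Since all $a_k$ are positive, there are integers $k_n\to\infty$ with $k_n\le r_n$ and $a_{k_n}\ge k_nw_n$ for large $n$. Put $v_n=k_n^{\gamma/2}$. For each $\lambda$ and large $n$,
\[
B(\lceil\lambda v_n^{1/\gamma}\rceil,r_n)\ge B(k_n,r_n)\ge k_n^\gamma w_n=v_n^2w_n\;.
\]
So \eqref{eq:criterion} fails. The series constructed for Theorem \ref{thm:expansion} then has $\limsup M_n/v_n>0$. By \eqref{eq:pairs}, condition $\cS^{(\gamma)}$ would imply $M_n=O(1)$.
\end{proof}

\subsection{Examples with repulsion}
\begin{lemma}\label{lem:hardcore}
Let $R_m\to\infty$ be positive integers and let $y_m>0$ satisfy $96(R_my_m)^q\le a_{4R_m}$. There is a model with $D\equiv0$ that belongs to $\cC_q(a)$ and has $R(y_m)\ge R_m$ along a subsequence.
\end{lemma}
\begin{proof}
Since $R_my_m\to0$, we may pass to a subsequence along which $y_m<1$, $R_m$ increases, and $R_{m+1}y_{m+1}\le R_my_m/2$. Put $R(y)=\max\{R_m:y\le y_m\}$, with $\max\emptyset=0$. Given $k$, let $m$ be the first index with $4R_m\ge k$. Then
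\[
\Psi(k/4)\le\sum_{l\ge m}R_ly_l\le2R_my_m\;,\qquad\text{so}\qquad24\Psi(k/4)^q\le a_{4R_m}\le a_k\;.
\]
Thus \eqref{eq:H} holds, and Proposition \ref{prop:mixing} gives the mixing bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, ``only if'' part]
Suppose that $a_{\lceil\epsilon r_n\rceil}\ge\delta(r_nw_n)^q$ along a subsequence, with $\epsilon,\delta>0$. Choose $0<\kappa<\min\{1,\epsilon/4\}$ with $96(2\kappa)^q\le\delta$. Lemma \ref{lem:hardcore} applies to $R_n=\lfloor\kappa r_n\rfloor$ and $y_n=2w_n$. In the resulting model $\vartheta=1$, $V=0$, and $1/u_n\le y_n$ for large $n$. By \eqref{eq:twosided} and $r_n^{\gamma+1}w_n\to\infty$,
\[
\liminf_{n\to\infty}\frac{M_n}{r_n^{\gamma+1}w_n}\le\int_\kappa^1t^\gamma(1-t)\,dt<c_\gamma\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}(i), remaining claims]
Suppose that $k_m^{q\gamma}a_{k_m}\to\infty$ for some integers $4\le k_m\to\infty$. Apply Lemma \ref{lem:hardcore} to
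\[
R_m=\lfloor k_m/4\rfloor\;,\qquad y_m=(a_{k_m}/96)^{1/q}/R_m\;,
\]
and pass to the subsequence it provides. We have $A_m:=R_m^{\gamma+1}y_m\to\infty$. So $r_m=R_m$ and $w_m=y_m/\sqrt{A_m}$ form a large blocks design.

For each $s>0$ we have $1/(su_m)\le y_m$ for large $m$. Distinct exceedances of $su_m$ are then more than $r_m$ apart. Hence the sums in $\cS^{(\gamma')}$ eventually vanish, whatever $\gamma'$ is. Also, $\cL^\gamma$ equals the number of exceedances in the block, which gives $M_m=1$.
\end{proof}

\subsection{Construction of phase diagrams}
\begin{proof}[Proof of Theorem \ref{thm:profiles}, sufficiency]
\emph{The model.} Let $e$ satisfy (P1)--(P3), and put $f=\min\{e,e_1\}$. Take $R(y)=\lfloor y^{-\rho_q}\rfloor$. Then $\pr(R(U)\ge k)=k^{-1-b/q}$, so $\Psi(t)=O(t^{-b/q})$. For $x\in[2^{-m},2^{1-m})$ set
\[
\pr(D=2^j\mid U=x)=m^{-2}\,2^{mf(j/m)-\gamma j}\;,\qquad1\le j<m\;,
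\]
and put the remaining mass at $D=0$. Since $f(\tau)\le\gamma\tau$, the displayed probabilities sum to at most $1/m$. Since $f\le e_1$,
\[
\pr(D=2^j)\le\sum_{m>j}2^{-m}m^{-2}\,2^{m-(1+b)j}\le2^{-(1+b)j}\;,
\]
so $\Delta(t)=O(t^{-b})$. Thus \eqref{eq:H} holds. Propositions \ref{prop:model} and \ref{prop:mixing} give the required anticlustering and mixing properties.

Fix a continuity point $\rho\ne\rho_q$ of $e$; this excludes countably many points. Let $\underline e$ and $\overline e$ be the lower and upper limits of the ratio in \eqref{eq:profile}. Put $y=1/u$ and define the integer $K$ by $2^{-K}<y\le2^{1-K}$. Then $r=\lceil w^{-\rho}\rceil=2^{\rho K+O(1)}$.

\emph{Upper bound.} Fix $\rho'\in(\rho,1)$. For large $u$, only indices $m\ge K$ and $j\le\rho'K$ contribute to $V$. For these indices, the two monotonicity properties in (P1) give
\[
m\{e(j/m)-1\}\le K\{e(j/K)-1\}\le K\{e(\rho')-1\}\;.
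\]
Therefore
\[
V\le C\,2^K\sum_{m\ge K}m^{-2}\sum_{1\le j\le\rho'K}2^{m\{e(j/m)-1\}}\le CK\,2^{Ke(\rho')}\;.
\]
The last term in \eqref{eq:twosided} is eventually zero if $\rho<\rho_q$. If $\rho>\rho_q$, it is $O(2^{Ke_0(\rho)})$, and $e_0(\rho)\le e(\rho)$ by (P2). Hence $\overline e\le e(\rho')$. Letting $\rho'\downarrow\rho$ gives $\overline e\le e(\rho)$.

\emph{Lower bound.} Lemma \ref{lem:jumps} gives $\underline e\ge0$. If $\rho>\rho_q$, the ``if'' part of Theorem \ref{thm:lower} gives $\underline e\ge e_0(\rho)$. For $\sigma\in(0,\rho)$, take $m=K+1$ and $j=\lceil\sigma m\rceil$. Eventually $2^j\le r/2$, and this single pair of indices gives $V\ge2^{mf(j/m)}/(8m^2)$. Since $e$ is non-decreasing and $e_1$ is continuous, \eqref{eq:twosided} yields
\begin{equation}\label{eq:lowerf}
\underline e\ge f(\sigma)\quad\text{for all }\sigma\in(0,\rho)\;.
\end{equation}

Suppose that $\underline e<\zeta<e(\rho)$ for some $\zeta$, and put $\tau=\sup\{\sigma:e(\sigma)\le\zeta\}$. As $\zeta>0$, (P1) gives $\tau>0$. Left-continuity gives $\tau<\rho$. The point $\tau$ is a point of increase with $e(\tau+)\ge\zeta$, so (P3) gives
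\[
\zeta\le\max\{e_0(\tau),e_1(\tau)\}\;.
\]
If $\rho>\rho_q$, then $e_0(\tau)\le e_0(\rho)\le\underline e<\zeta$. If $\rho<\rho_q$, then $\tau<\rho_2$ and $e_0(\tau)\le e_1(\tau)$. In both cases $e_1(\tau)\ge\zeta$. Thus $f(\tau+)\ge\zeta>\underline e$, which contradicts \eqref{eq:lowerf}. We conclude that $\underline e\ge e(\rho)$.
\end{proof}

\subsection{Additional comments}
\begin{remark}\label{rem:stat}
The limit theorems in \cite[Section 4]{CK} assume $nw_n\to\infty$ and
\begin{equation}\label{eq:standing}
(n/r_n)\,\beta_{\ell_n}\to0\quad\text{for some }\ell_n\to\infty\text{ with }\ell_n=o(r_n)\;.
\end{equation}
These assumptions do not restore the phase transition. Let $0<b<2\gamma$, $D\equiv0$ and $R(y)=\lfloor y^{-\rho_2}\rfloor$, so that $\beta_k(X)=O(k^{-b})$ by \eqref{eq:beta2}. Choose
\[
\max\Big\{\frac1{\gamma+1},\frac1{b+1}\Big\}<\rho<\rho_2\;,\qquad1<\kappa<\rho(b+1)\;,
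\]
and put $w_n=n^{-1/\kappa}$, $r_n=\lceil w_n^{-\rho}\rceil$ and $\ell_n=\lceil r_n/\log n\rceil$. The blocks are large, $nw_n\to\infty$, and \eqref{eq:standing} holds. Since $\rho<\rho_2$, every condition $\cS^{(\gamma')}$ holds as well. All hypotheses of \cite[Theorem 4.1.1]{CK} are therefore satisfied. In fact, for large $n$, $\cL^\gamma$ coincides on every block with the indicator of an exceedance.

This cannot happen for a function of a Markov chain that itself satisfies \eqref{eq:standing}. In that case $\beta_{\ell_n}(\xi)=o(r_n/n)=o(r_nw_n)$. Under $\AC$, Theorem \ref{thm:lower} with $q=1$ then gives $M_n\to\infty$ for large blocks.
\end{remark}

\end{document}
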